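# Random Walk Estimation with Quadratically Fewer Uniform Restarts under a Higher-Order Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately the average of a bounded node function can be estimated from $J$ uniform node samples (restarts) and $B$ crawl steps. Let the graph have $n$ nodes, none isolated, and $m$ edges, and let its random walk have at most $k$ eigenvalues above $1-\delta$. For $B\le n/\ln^2 n$ we give an unbiased estimator with mean squared error
$$O\Big(\min\Big\{\frac1J,\ \frac{k}{J^2}+\frac{m}{\delta B^2}\Big\}\Big).$$
The usual random walk with uniform restarts can have error of order $1/J$ even when $k=2$. Our estimator runs that walk after contracting a set grown by a sandpile, and it is told neither $k$ nor $\delta$. We prove that no adaptive algorithm improves on the rate by more than a constant factor when $k\ge2$, $\delta$ is small, $8n\le m\le n/\sqrt\delta$, and both budgets are at most a small fraction of $n$. The same construction turns $O(k/\varepsilon)$ restarts into an unlimited supply of crawled samples whose law has expected total variation distance at most $\varepsilon$ from uniform.

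**Key-words:** Sampling, Random Walk, Uniform Restarts, Higher-Order Spectral Gap, Sandpile, Minimax Rate

## 1 Introduction

A large social or peer-to-peer network is usually measured through two operations. Following a link is cheap, but a crawler may stay inside one community for a long time. Drawing a uniformly random node avoids this, but it is expensive, because identifier spaces are sparse and such requests are rationed. The basic question is how much accuracy a given number of operations of each kind can buy.

Avrachenkov, Ribeiro and Towsley [5] combined the two operations in the *random walk with uniform restarts* (RWuR). From a node of degree $d$, this walk restarts at a uniform node with probability $\alpha/(d+\alpha)$ and otherwise moves to a random neighbor. They related its accuracy to its spectral gap, examined the price of restarts experimentally, and left the choice of $\alpha$ open. Later work studied the gap of this walk [3] and the asymptotic variance of related mixtures [17].

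These methods learn the relative sizes of well-separated communities from the frequency with which restarts land in them. Suppose that the graph consists of two copies of a regular expander, and that we want the fraction of nodes in the first copy. The walk changes sides only when it restarts. After $J$ restarts its mean squared error (MSE) is of order $1/J$, however long it crawls. Uniform sampling alone does as well.

*We show that restarts are needed only to find the communities, since crawling can measure them. If the walk has at most $k$ slow modes and the crawl budget is large enough, the MSE falls from $1/J$ to $k/J^2$. For sparse graphs and sublinear budgets, in the range of Corollary 3.3, we determine the best possible MSE up to a constant factor.*

The closest earlier estimator is that of Avrachenkov, Ribeiro and Sreedharan [4], who contract a set of nodes into a supernode. They assume that the set meets every component, and they bound the variance through the gap of the contracted graph. We take the idea of contraction from them. Our task is to construct a set for which contraction provably works on an unknown graph.

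The closest spectral result is due to Koehler, Lee and Vuong [14]. They show that a chain with $k$ slow modes, started from $\tilde O(k/\varepsilon^2)$ stationary samples, comes within total variation distance $\varepsilon$ of stationarity. They note that this is optimal up to logarithms when the dynamics reveal nothing about the weights of the modes. On a finite graph, returns to known nodes do reveal these weights.

Returns and collisions have been used to estimate the size of a connected graph [7, 13] and to test cluster structure [11]. Lower bounds for crawling without restarts appear in [10], and a sampler with a preprocessing stage appears in [6]. Our preprocessing is a chip-firing game [8], related to the push method of [2]. We use it through an inequality for subharmonic functions that is familiar from the theory of sandpiles and quadrature domains [16].

### Higher Spectral Gaps and Estimation Error

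Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, $m$ edges and no isolated nodes. It may be disconnected. Write $d_v$ for the degree of $v$, $\bar d=2m/n$ for the average degree, and $P$ for the transition matrix of the simple random walk. Given $h:V\to[0,1]$, we want to estimate
$$\theta=\frac1n\sum_{v\in V}h(v).$$
For example, $h(v)=\mathbf 1(d_v>j)$ gives the degree distribution.

We use the jump-and-crawl model [9]. A *restart* returns an independent uniform node. A *crawl step* takes a previously returned node and a position in its adjacency list, and returns the neighbor in that position. Every returned node shows its identifier, its degree and its value of $h$. Only these queries are counted.

For $0<\delta\le1$, call $G$ *$(k,\delta)$-clustered* if at most $k$ eigenvalues of $P$, counted with multiplicity, exceed $1-\delta$. For $k=1$ this says that the spectral gap is at least $\delta$. The definition assumes no partition into communities and no lower bound on their sizes.

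Let $\mathcal G(n,m,k,\delta)$ be the class of $(k,\delta)$-clustered graphs with between $n$ and $2n$ nodes and at most $m$ edges. Define
$$R(J,B)=\inf_{\hat\theta}\ \sup_{G\in\mathcal G(n,m,k,\delta),\ h}\ E\big[(\hat\theta-\theta)^2\big].$$
The infimum is over all adaptive randomized algorithms that use, in expectation on each input of the class, at most $J$ restarts and $B$ crawl steps. They may be biased, and they are told the exact numbers of nodes and edges. In the range of Corollary 3.3 we prove
$$R(J,B)\asymp\min\Big\{\frac1J,\ \frac{k}{J^2}+\frac{m}{\delta B^2}\Big\}. \tag{1}$$

Throughout, $J$ is a positive integer, $B\ge1$, and $C$ denotes absolute constants. For $f:V\to\mathbb R$ put
$$\bar f=\frac1n\sum_v f(v),\qquad \|f\|^2=\sum_v f(v)^2,\qquad \|f\|_d^2=\sum_v d_vf(v)^2 .$$
The matrix $P$ is self-adjoint for the inner product $\langle\cdot,\cdot\rangle_d$ of the last norm, and
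$$\mathcal E(f):=\sum_{uv\in E}(f(u)-f(v))^2=\langle f,(I-P)f\rangle_d .$$

## 2 Reducing the number of restarts by contraction

A first attempt is to contract $J$ uniform nodes into one. This links the large communities, but the resulting supernode is small, and the walk seldom returns to it. We therefore spend part of the crawl budget on enlarging it. The enlargement must treat all communities fairly although we cannot recognize them. A sandpile achieves this.

**Stage 1.** Draw independent uniform seeds $X_1,\dots,X_J$ and put $B/J$ units of sand on each. To *topple* a node is to send one unit from it to each of its neighbors. A component is *exhausted* once all of its nodes have toppled, which can be recognized from the adjacency lists already read. As long as some node $v$ in a non-exhausted component holds at least $2d_v$ units, topple such a node, chosen by any fixed rule. Let $A$ be the set of nodes holding sand at the end.

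**Lemma 2.1** *Stage 1 terminates and uses at most $B$ crawl steps. The set $A$ contains every exhausted component. Suppose that $\psi\ge0$ vanishes on the exhausted components and satisfies $\psi\le P\psi$ on $A$. Then*
$$\frac BJ\sum_{j=1}^J\psi(X_j)\le\sqrt{2B}\,\|\psi\mathbf 1_A\|_d . \tag{2}$$

**Proof.** If a node toppled infinitely often, so would its neighbors, since the amount of sand is finite. Its component would then be exhausted after finitely many topplings, a contradiction.

A node $v$ that has toppled holds at least $d_v$ units from then on. Hence the toppled nodes lie in $A$, and their degrees sum to at most $B$. Only their adjacency lists are read, each once.

Let $\nu$ be the current configuration of sand. Toppling $v$ increases $\sum_u\nu(u)\psi(u)$ by $d_v(P\psi-\psi)(v)\ge0$. Initially this sum is the left side of (2). At the end, $\nu$ has total mass $B$, is supported on $A$, and satisfies $\nu(u)<2d_u$ wherever $\psi(u)\ne0$. The Cauchy–Schwarz inequality gives (2). □

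**Stage 2.** Set
$$\tau=B/\bar d,\qquad \alpha=J/\tau .$$
We run RWuR in continuous time with $A$ contracted. The states are the set $A$ and the singletons outside it. In state $x$ the walk waits an exponential time of rate $|x|^{-1}\sum_{v\in x}(d_v+\alpha)$. It then picks $v\in x$ with probability proportional to $d_v+\alpha$, makes one RWuR move from $v$, and enters the state containing the result.

Start from the state of a fresh uniform node, and let $x_t$ be the state at time $t$. Write $h(x)$ for the mean of $h$ over $x$. The estimator is
$$\hat\theta=\frac1\tau\int_0^\tau h(x_t)\,dt .$$
The only global quantity used is $\bar d$, which sets the budget. Knowing it within a constant factor changes only the constants below.

**Lemma 2.2** *Given the seeds, Stage 2 uses $J+1$ restarts and $B$ crawl steps in expectation, $\hat\theta$ is unbiased, and*
$$\operatorname{var}(\hat\theta\mid X_1,\dots,X_J)\le\frac{2}{n\tau}\ \sup_f\frac{\big(\sum_v(h(v)-\theta)f(v)\big)^2}{\mathcal E(f)+\alpha\|f-\bar f\|^2}. \tag{3}$$
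*The supremum is over nonzero $f$ vanishing on $A$, and is zero if $A=V$.*

**Proof.** Let $e(x,y)$ be the number of edges between distinct states $x$ and $y$. The rate from $x$ to $y$ is $(e(x,y)+\alpha|x||y|/n)/|x|$. The chain is therefore reversible for the law $|x|/n$, and it starts in that law. This proves unbiasedness. In stationarity, crawl steps occur at rate $\bar d$ and restarts at rate $\alpha$, which gives the costs.

Identify functions of the state with functions on $V$ that are constant on $A$. The Dirichlet form is then $(\mathcal E(f)+\alpha\|f-\bar f\|^2)/n$. Let $\mu_i$ be the positive eigenvalues of minus the generator, and let $a_i$ be the coefficients of $h(x)-\theta$ in an orthonormal eigenbasis. The variance equals
$$\sum_i\frac{2a_i^2}{\tau^2}\int_0^\tau(\tau-t)e^{-\mu_it}\,dt\ \le\ \frac2\tau\sum_i\frac{a_i^2}{\mu_i}.$$
By the equality case of Cauchy–Schwarz, the last expression is the right side of (3), with $f$ ranging over nonconstant functions that are constant on $A$. Subtracting a constant from $f$ does not change the ratio. □

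To bound (3) we prove a Poincaré-type inequality for all functions that vanish on the sandpile. This is the central step. Put
$$B_*=\min\{B,\ n/\ln^2n\}.$$

**Theorem 2.3** *Let $G$ be $(k,\delta)$-clustered with $k\le J$. There are nonnegative random variables $\Lambda$ and $Z$, determined by the seeds, with*
$$E\Lambda\le\frac{Cn^2}{\delta B_*},\qquad EZ^2\le\frac{(k-1)n}{J},$$
*such that every $f$ vanishing on $A$ satisfies*
$$\sum_v|f(v)|\le\sqrt{\Lambda\,\mathcal E(f)}+Z\,\|f-\bar f\| . \tag{4}$$

**Proof.** Replacing $f$ by $|f|$ does not increase the right side of (4), so assume $f\ge0$. Let $S$ be the span of the eigenvectors of $P$ with eigenvalue above $1-\delta$. It contains the constants and has dimension at most $k$. Write $f=g+r$, where $g\in S$ and $r$ is $d$-orthogonal to $S$. Put
$$Q=\frac{I+P}2,\qquad w=(I-Q)g\in S,\qquad \rho=\sqrt{\mathcal E(f)/\delta}.$$
Since $\mathcal E(f)=\mathcal E(g)+\mathcal E(r)$, expansion in eigenvectors gives
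$$\|r\|\le\|r\|_d\le\rho,\qquad \|w\|_d\le\delta\rho/2 . \tag{5}$$
The projection onto $S$ is a polynomial in $P$, so it acts separately on each component. Hence $g$, $r$ and $w$ vanish on exhausted components.

*Step 1: a maximal bound for the fast part.* Let $r^*=\sum_{i\ge0}|Q^i(I-Q)r|$. Then $|Q^tr-r|\le r^*$ for every $t\ge0$. With $q=1-\delta/2$, Cauchy–Schwarz gives the pointwise bound
$$(r^*)^2\le\frac2\delta\sum_{i\ge0}q^{-i}\big(Q^i(I-Q)r\big)^2 .$$
Every eigenvalue $\mu$ of $Q$ that occurs in $r$ lies in $[0,q]$, and for such $\mu$ we have $\sum_iq^{-i}\mu^{2i}(1-\mu)^2\le1-\mu$. Therefore
$$\|r^*\|_d^2\le\frac2\delta\langle r,(I-Q)r\rangle_d\le\rho^2. \tag{6}$$

*Step 2: the slow part is small at the seeds.* Let $T=\lceil(\ln n)/\delta\rceil$ and define
$$F_t=g+Q^tr-\sum_{i=0}^{t-1}Q^i|w|,\qquad \psi=\max_{0\le t\le T}F_t .$$
We have $\psi\ge F_0=f\ge0$, and $\psi$ vanishes on exhausted components. For $1\le t\le T$,
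$$F_t-QF_{t-1}=w-|w|\le0,$$
so $F_t\le Q\psi$ everywhere. On $A$ we also have $F_0=0\le Q\psi$. Thus $\psi\le Q\psi$ on $A$, which is equivalent to $\psi\le P\psi$ on $A$.

Moreover, $g=-r$ on $A$, so $\psi\le r^*$ there. Lemma 2.1 and (6) now give
$$\frac1J\sum_jF_T(X_j)\le\rho\sqrt{2/B}.$$
We also have $\|Q^Tr\|_\infty\le\|Q^Tr\|_d\le e^{-\delta T/2}\rho\le\rho/\sqrt n$. Define
$$U=\sup_{u\in S,\ \|u\|_d\le1}\ \frac1{JT}\sum_{j=1}^J\sum_{i=0}^{T-1}(Q^i|u|)(X_j).$$
Using (5) and $\delta T\le1+\ln n$, we obtain
$$\frac nJ\sum_jg(X_j)\le\rho\Big(n\sqrt{2/B}+\sqrt n+n(1+\ln n)U\Big). \tag{7}$$

*Step 3: $EU^2\le25/n$.* Independently for each $j$, run the chain $Q$ from $X_j$ for a uniform number of steps in $\{0,\dots,T-1\}$, and let $Y_j$ be its endpoint. The uniform law is dominated by the invariant measure $d_v/n$, so $\Pr(Y_j=v)\le d_v/n$.

All suprema in this step are over $u\in S$ with $\|u\|_d\le1$. For such $u$ we have $E\,u(Y_1)^2\le1/n$. By Jensen's inequality,
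$$\|U\|_{L^2}\le\Big\|\sup_u\frac1J\sum_j|u(Y_j)|\Big\|_{L^2}.$$
Let $\sigma_j$ be independent random signs. The symmetrization and contraction inequalities [15, Lemma 6.3 and Theorem 4.12] give
$$\Big\|\sup_u\Big|\frac1J\sum_j\big(|u(Y_j)|-E|u(Y_j)|\big)\Big|\Big\|_{L^2}\le4\,\Big\|\sup_u\Big|\frac1J\sum_j\sigma_ju(Y_j)\Big|\Big\|_{L^2}.$$
If $(e_i)$ is a $d$-orthonormal basis of $S$, the square of the last norm is $J^{-1}\sum_iE\,e_i(Y_1)^2\le k/(Jn)\le1/n$. Since $E|u(Y_1)|\le1/\sqrt n$, we get $\|U\|_{L^2}\le5/\sqrt n$.

*Step 4: from the seeds to all nodes.* As in [14], we project the sampling error onto the slow modes. Let
$$\xi=\mathbf 1-\frac nJ\sum_j\mathbf 1_{\{X_j\}},$$
and let $Z$ be the Euclidean norm of the Euclidean projection of $\xi$ onto $S$. The vector $\xi$ is orthogonal to the constants. Its inner product with any fixed unit vector orthogonal to the constants has second moment $n/J$. Hence $EZ^2\le(k-1)n/J\le n$. Since $g-\bar f\in S$,
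$$\sum_vg(v)-\frac nJ\sum_jg(X_j)=\langle\xi,g-\bar f\rangle\le Z\|f-\bar f\|+Z\rho .$$
Adding (7) and $\sum_vr(v)\le\sqrt n\,\rho$ proves (4) with
$$\Lambda=\frac1\delta\Big(n\sqrt{2/B}+2\sqrt n+Z+n(1+\ln n)U\Big)^2 .$$
This variable does not depend on $f$, and $E\Lambda\le C(n^2/B+n\ln^2n)/\delta$. □

The upper bound follows.

**Theorem 2.4** *The two stages use at most $2J+1$ restarts and $2B$ crawl steps in expectation, and $\hat\theta$ is unbiased. For every pair $(k,\delta)$ for which $G$ is $(k,\delta)$-clustered,*
$$E\big[(\hat\theta-\theta)^2\big]\le\min\Big\{\frac1{2J},\ \frac{2(k-1)}{J^2}+\frac{Cm}{\delta BB_*}\Big\}.$$

**Proof.** The costs and unbiasedness come from Lemmas 2.1 and 2.2. The numerator in (3) is at most $\|h-\theta\|^2\|f-\bar f\|^2\le\frac n4\|f-\bar f\|^2$. Since $\alpha\tau=J$, this gives the first bound. If $k>J$, the first bound implies the second.

If $k\le J$, then (4) and Cauchy–Schwarz bound the numerator in (3) by
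$$\Big(\sum_v|f(v)|\Big)^2\le\Big(\Lambda+\frac{Z^2}\alpha\Big)\big(\mathcal E(f)+\alpha\|f-\bar f\|^2\big).$$
The estimator is unbiased given the seeds, so its MSE is at most $2E\Lambda/(n\tau)+2EZ^2/(nJ)$. Substitute $\tau=Bn/(2m)$ and the bounds of Theorem 2.3. □

For example, on two bounded-degree expanders joined by an edge, root mean squared error $\varepsilon$ takes $O(1/\varepsilon)$ restarts and $O(\sqrt n/\varepsilon)$ crawl steps, for any $\varepsilon\ge(\ln^2n)/\sqrt n$.

Inequality (4) also shows that, after Stage 1, nearly uniform nodes can be produced without further restarts. Fix $\ell>0$ and put $\gamma=\bar d/\ell$. Run the contracted chain with $\alpha=0$, starting from $A$, for an exponential time of rate $\gamma$. Output a uniform node of its final state.

**Theorem 2.5** *Let $G$ be $(k,\delta)$-clustered. There is a random variable $\eta\in[0,1)$, determined by the seeds, with*
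$$E\eta\le\frac{2(k-1)}J+\frac{Cm}{\delta B_*\ell}$$
*and the following property. Given the seeds, repeated outputs are independent, their law is within total variation distance $\eta$ of uniform, and each takes at most $\ell/(1-\eta)$ crawl steps in expectation.*

**Proof.** Let $f(v)$ be the probability that the chain started at $v$ fails to reach $A$ before the exponential time. Put $\eta=\bar f$.

Let $K(x,y)$ be the transition probability over that time. For $v\notin A$, reversibility and the strong Markov property give
$$|A|\,K(A,v)=K(v,A)=(1-f(v))K(A,A).$$
The output law is therefore $p(v)=(1-f(v))/(n(1-\eta))$ for all $v\in V$. As $p(v)\ge(1-f(v))/n$, its distance from uniform is at most $\eta$. The expected number of steps is $\gamma^{-1}\sum_vp(v)d_v\le\ell/(1-\eta)$.

The bound on $E\eta$ is trivial if $k>J$, so let $k\le J$. The function $f$ vanishes on $A$, and outside $A$ it satisfies
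$$\sum_{u\sim v}(f(v)-f(u))=\gamma(1-f(v)).$$
Multiplying by $f(v)$ and summing gives $\mathcal E(f)\le\gamma n\eta$. Also $\|f-\bar f\|^2\le n\eta$. Now (4) yields $n\eta\le2\gamma\Lambda+2Z^2$, and we take expectations. □

## 3 Limits of hybrid sampling

The two terms in Theorem 2.4 have different causes. The first comes from small communities that no restart finds.

**Theorem 3.1** *Let $k\ge2$, $m\ge n$ and $J\le n/4$, and put $k'=\min\{k-1,J\}$. For every $B$,*
$$R(J,B)\ge\frac{k'}{128J^2}.$$
*Moreover, consider a sampler that outputs only nodes it has discovered, and that uses at most $J$ restarts in expectation during preprocessing and none afterwards. On some graph of the class, its output law given the preprocessing has expected total variation distance at least $k'/(8J)$ from uniform.*

**Proof.** Take $k'$ disjoint stars with $\lfloor n/(2J)\rfloor$ nodes each, and form one more star from the rest of the $n$ nodes. The eigenvalues of a star lie in $\{1,0,-1\}$, so this graph is in the class.

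Each small star contains a fraction $p\in[1/(4J),1/(2J)]$ of the nodes. The expected number of restarts landing in it is at most $pJ\le1/2$. Hence at least $k'/2$ small stars are missed in expectation, which proves the second claim.

For the first claim, let $h$ equal an independent fair bit on each small star and zero on the large one. Given all observations, the bits of the missed stars are still independent and fair. Each contributes $p^2/4$ to the conditional variance of $\theta$. The MSE averaged over the bits is therefore at least $k'p^2/8$. □

The second term is the cost of measuring communities that have already been found. It is present even when there are only two.

**Theorem 3.2** *There is an absolute constant $\beta_0>0$ such that, if $k\ge2$, $\delta\le\beta_0$, $8n\le m\le n/\sqrt\delta$ and $J,B\le\beta_0n$, then*
$$R(J,B)\ge\frac1C\min\Big\{\frac1J,\ \frac m{\delta B^2}\Big\}.$$

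**Proof.** See the Appendix. □

**Corollary 3.3** *Let $k\ge2$, $\delta\le\beta_0$, $8n\le m\le n/\sqrt\delta$, $3\le J\le\beta_0n$ and $2\le B\le\min\{\beta_0n,\ n/\ln^2n\}$. Then (1) holds with absolute constants.*

**Proof.** For the upper bound, apply Theorem 2.4 with parameters $\lfloor(J-1)/2\rfloor$ and $B/2$. For the lower bound, take the larger of the bounds in Theorems 3.1 and 3.2. □

In this range there is a threshold at $B\asymp\sqrt{mJ/\delta}$. Below it, no use of the crawl budget improves the order of the worst-case error of uniform sampling. Above it, when $J\gg k$, the MSE decreases as $B^{-2}$ until it reaches $k/J^2$. Equivalently, up to constants, accuracy $\varepsilon$ requires either $1/\varepsilon^2$ restarts, or $\sqrt k/\varepsilon$ restarts together with $\sqrt{m/\delta}/\varepsilon$ crawl steps.

**Choosing the restart weight.** Suppose that a restart costs $c$ crawl steps and that the total budget is $W$. Every allocation has $J\le W/c$ and $B\le W$. Halving both arguments multiplies the right side of (1) by at most four. Thus, in the range of Corollary 3.3, the equal split $cJ=B$ is minimax optimal up to a constant factor. In Stage 2 this split corresponds to
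$$\alpha=\bar d/c,$$
whatever the values of $k$ and $\delta$.

## 4 Conclusions and Future Work

With $k$ slow modes and enough crawling, $O(\sqrt k/\varepsilon)$ restarts suffice to estimate a bounded node average to accuracy $\varepsilon$, and $O(k/\varepsilon)$ restarts suffice for sampling. In the range of Corollary 3.3, RWuR with a contracted sandpile attains the optimal trade-off between restarts and crawl steps.

Several cases remain open. For $n/\ln^2n<B\le\beta_0n$ our upper and lower bounds differ by a factor of at most $C\ln^2n$. For average degree much larger than $\delta^{-1/2}$ the upper bound still holds, but we have not shown it to be tight. The lower bounds use disconnected graphs, and an additional promise on the ordinary spectral gap may change the rate. Finally, our results concern absolute error. Relative error in the far tail of the degree distribution needs a separate analysis.

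## Appendix: Proof of Theorem 3.2

We build two components from blocks that are expensive to leave, and show that the numbers of blocks in them are hard to estimate. Three small absolute constants are chosen in the order $\kappa$, $\beta$, $\beta_0$. The constants $C$ in this appendix do not depend on them.

**The graphs.** Let $4\le a\le b$ be integers. A *block* contains a complete bipartite graph between $a$ *centers* and $b$ *common nodes*. Each center has one additional *extra edge*. Four distinct centers, chosen uniformly at random, are *ports*, with roles $\mathrm{in}_1,\mathrm{out}_1,\mathrm{in}_2,\mathrm{out}_2$. The extra edge of every other center ends in a new leaf. A block thus has $z=2a+b-4\le3b$ nodes.

Take $N=\lceil n/z\rceil$ independent blocks. Set $h=1$ on $N_1$ of them and $h=0$ on the other $N_0$, so that $\theta=N_1/N$. Within each group choose independent uniform permutations $\pi_1,\pi_2$ of the blocks. Join port $\mathrm{out}_j$ of block $i$ to port $\mathrm{in}_j$ of block $\pi_j(i)$.

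Assign the identifiers $1,\dots,zN$ uniformly at random, and order the adjacency lists independently and uniformly. The graph is simple, and its numbers of nodes and edges do not depend on $N_1$.

Choose
$$(a,b)=\begin{cases}\big(\max\{4,\lfloor\beta m/n\rfloor\},\ \lfloor\beta n/(m\delta)\rfloor\big)&\text{if }J\le m\delta,\\[2pt] \big(4,\ \lfloor\beta n/J\rfloor\big)&\text{if }J>m\delta.\end{cases}$$
The hypotheses give $n/(m\delta)\ge\delta^{-1/2}\ge m/n\ge8$. For small enough $\beta_0$, in both cases,
$$4\le a\le b,\qquad a\le\frac m{2n},\qquad ab\le\frac\beta\delta,\qquad N\ge\frac n{3b}\ge\frac J{3\beta}. \tag{8}$$
The graph therefore has between $n$ and $2n$ nodes and at most $azN\le m$ edges. We will always have $N_0,N_1\ge3N/8$.

**The spectrum.** Friedman's theorem [12] implies that the 4-regular multigraph defined by two independent uniform permutations has second adjacency eigenvalue at most $3.5$, with probability tending to one as its order grows. By (8), if $\beta$ is small, this holds for both groups with probability at least $0.98$. Assume that it does.

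Let $f$ be a function on the nodes of one group. Let $f_i$ be its mean under the stationary law of the complete bipartite graph in block $i$. That bipartite graph has spectral gap one. Comparing each leaf with its center, we obtain
$$\sum_i\sum_{v\in\text{block }i}d_v(f(v)-f_i)^2\le C\mathcal E(f). \tag{9}$$
For a port edge $xy$ between blocks $i$ and $j$,
$$(f_i-f_j)^2\le3\big[(f_i-f(x))^2+(f(x)-f(y))^2+(f(y)-f_j)^2\big].$$
Sum over the port edges, and use (9) and the gap of the multigraph. This gives $\sum_i(f_i-\phi)^2\le C\mathcal E(f)$, where $\phi$ is the mean of the $f_i$.

The degrees in a block sum to at most $4ab$. Hence
$$\sum_vd_v(f(v)-\phi)^2\le Cab\,\mathcal E(f).$$
By the variational characterization of the gap [1] and (8), each group is connected with gap at least $1/(Cab)\ge\delta$, provided $\beta$ is small. Thus the graph lies in $\mathcal G(n,m,2,\delta)$ with probability at least $0.98$.

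**Reduction to queries about blocks.** Fix an algorithm, and stop it before it exceeds $100J$ restarts or $100B$ crawl steps. On a graph in the class, this changes its run with probability at most $0.02$.

The stopped algorithm can be simulated with two kinds of *block queries*. A *draw* returns a uniform block and its label. A *follow* returns a previously unknown value $\pi_j^{\pm1}(i)$ for a block $i$ already seen. Blocks are named in order of discovery. The simulator itself generates the ports, list orders and unused random identifiers of each new block. Each restart needs one draw, because blocks have equal sizes. A follow is needed only when a port edge is traversed for the first time.

To bound the number of follows we use a simple fact about searching. Suppose an object is hidden uniformly among $L$ places, and the course of the search does not depend on its location until it is found. If an unsuccessful search would probe $t$ distinct places, then the success probability is $t/L$ and the expected number of probes is at least $t/2$. Hence
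$$\Pr(\text{success})\le\frac2L\,E[\text{number of probes}]. \tag{10}$$

Say that a center is *opened* when a crawl step from it first returns its extra edge. Fix a center, and condition on all randomness except the order of its list. Generate this order by placing the extra edge uniformly and dealing out the common nodes, in an independent random order, as the other positions are first queried. Condition on that dealing order too. Then (10) applies with $L=b+1$. Summing over centers shows that at most $200B/b$ centers are opened in expectation.

Next fix a block and one of its four port roles. Condition on the algorithm's coins, the permutations, the sequence of blocks in which restarts land, and all other ports. The center with the chosen role is uniform among $a-3$ candidates. Regard the opening of a candidate as a probe. End this search if a restart lands in the block, or if the port is entered from the other side.

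Until the search ends or succeeds, the only information about the location is that the opened candidates lead to leaves. Indeed, all centers have the same degree and label, the positions of the extra edges are independent of the roles, and leaf identifiers can be dealt out in order of discovery. So (10) applies with $L=a-3\ge a/4$.

Summing over roles and blocks, the expected number of successful searches is at most $(32/a)(200B/b)$. Every follow is either such a success or starts in a block already hit by a restart. There are at most $400J$ follows of the second kind. The expected number of block queries is therefore at most $500J+6400B/(ab)$.

Put
$$M=100\Big(500J+\frac{6400B}{ab}\Big),$$
and stop the simulation before it exceeds $M$ block queries. This changes the run with probability at most $0.01$. By (8), $M/N\le C(\beta+\beta_0)\le1/8$.

**Two hypotheses.** Let
$$I=J+M^2/N,\qquad \varepsilon=\kappa/\sqrt I,\qquad \Delta=\lceil\varepsilon N\rceil .$$
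We have $1\le I\le N$, so $\varepsilon N\ge\kappa\sqrt N\ge1$ when $\beta$ is small. For $\kappa\le1/16$ it follows that $\Delta\le2\varepsilon N\le N/8$. Compare the hypotheses
$$N_1=\lfloor N/2\rfloor\qquad\text{and}\qquad N_1=\lfloor N/2\rfloor+\Delta .$$
Their values of $\theta$ differ by at least $\varepsilon$. Under both, each group has at least $3N/8$ blocks, of which at least $N/4$ remain unseen throughout the simulation.

We bound the Kullback–Leibler divergence of each answer, given the past, by its $\chi^2$-divergence.

A draw returns each seen block with probability $1/N$ under both hypotheses. The probability of a new block with a given label is at least $1/4$, and it changes by $\Delta/N$. The divergence is at most $8(\Delta/N)^2\le32\varepsilon^2$.

Now consider a follow in group $l\in\{0,1\}$. Suppose that $s$ blocks of this group have been seen and that $u$ values of the relevant permutation are known. The answer is a seen block with probability
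$$p=\frac{s-u}{N_l-u}\le\frac{4M}N\le\frac12 .$$
Given this event, it is uniform on the same set under both hypotheses. The two values $p,p'$ satisfy $|p-p'|\le8\varepsilon p'$. If $p'=0$ the divergence is zero. Otherwise it is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{C\varepsilon^2M}{N}.$$

By the chain rule, the divergence between the two transcripts is at most $C\varepsilon^2I=C\kappa^2$. For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$. The two error probabilities of any test therefore sum to at least $1/2$.

Suppose that the algorithm had MSE at most $\varepsilon^2/400$ throughout the class. On each graph of the class it would miss $\theta$ by $\varepsilon/2$ or more with probability at most $0.01$. Thresholding the simulated output would then give a test with error at most $0.02+0.02+0.01+0.01=0.06$ under each hypothesis. This is a contradiction, so
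$$R(J,B)\ge\frac{\kappa^2}{400\,I}.$$

**The size of $I$.** By (8),
$$I\le C\Big(J+\frac{B^2}{a^2bn}\Big).$$
If $J\le m\delta$, then $a\ge\beta m/(2n)$ and $b\ge\beta n/(2m\delta)$, so $a^2bn\ge\beta^3m/(8\delta)$. If $J>m\delta$, then $b\ge\beta n/(2J)$ and $B\le n$, so $B^2/(a^2bn)\le J/\beta$. In both cases
$$I\le C\beta^{-3}\Big(J+\frac{\delta B^2}m\Big).$$
Since $\kappa$ and $\beta$ are absolute constants, the theorem follows. □
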